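# The price of monotonicity for robust estimates of the mean in regression with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Running title.** Monotonicity and robust means.

**Key words.** Breakdown point, maximum bias, monotone estimator, stochastic order, truncated maximum likelihood.

**AMS classification.** Primary 62F35; secondary 62J05.

## Abstract

Truncated maximum likelihood regression estimates the mean of a positive response, such as a cost, with a 50% breakdown point. We ask whether such an estimate can also be monotone, so that it does not fall when costs are raised. The log-cost follows a linear model with unknown scale. The standardized error density is known, positive and log-concave, with finite exponential moments of all positive orders, as in the Gaussian and Log-Weibull models. The mean is estimated at an interior point of the design.

We show that every monotone estimator that is consistent for all parameter values has asymptotic breakdown point zero. We then determine the whole trade-off. Given the fall that is tolerated at each value of the scale, we find the smallest possible upward maximum bias and the contamination level at which it becomes infinite. Below that level, one explicit monotone statistic attains the bound. Used as a floor under an estimate with error $o_p(n^{-1/4})$, it leaves that estimate unchanged at the model with probability tending to one.

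At the mean of the carriers, an estimator with a 50% breakdown point whose bias vanishes with the scale must allow a fall by the ratio of the mean to the median, whenever this ratio exceeds one. No larger fall is needed.

## 1 Introduction

Estimates of a mean cost are used to set budgets and reimbursements. A user of such an estimate will expect it to resist a few aberrant records. The same user will expect that, if every cost in the file is replaced by one at least as large, the estimate does not go down. The sample mean has only the second property. The median and the trimmed means have both, but they do not estimate the mean of a skewed distribution.

Parametric robust methods obtain the first property by fitting a model and reporting its mean (Marazzi and Ruffieux, 1999). For regression, Marazzi and Yohai (2004), building on Gervini and Yohai (2002), introduced the truncated and adaptively truncated maximum likelihood estimators, TML and ATML. They showed that both keep the 50% breakdown point of the initial estimate, and that ATML has the influence function of maximum likelihood. Later work improved finite sample efficiency (Maronna and Yohai, 2015) and treated other error families and fitting methods (Agostinelli et al., 2017; Adjieteh and Brazauskas, 2026). Means estimated through a model need not be monotone, because raising small observations reduces the estimated scale. The sensitivity of lognormal estimates to small observations is well known (Myers and Pepin, 1990). We know of no result saying whether a better robust construction could remove this defect.

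The closest earlier result is due to Bassett (1991): in the one-sample problem, equivariance, monotonicity and a 50% breakdown point single out the median. Cont, Deguest and Scandolo (2010) found a conflict between robustness and a different axiom, subadditivity. The classical lower bounds on contamination bias (Huber, 1964; He and Simpson, 1993) place one distribution in the neighborhoods of two models, and involve no ordering.

In this paper we prove an inequality between the bias of an arbitrary estimator and the amount by which it can fall, and we show that it is sharp. The inequality needs no equivariance and covers every contamination level. Its proof is suggested by the adaptive cut-off of Marazzi and Yohai, which trims a distribution until the remainder is stochastically smaller than the model. We trim in this way a *model* with a large mean, and raise the remainder until it coincides with a model with a small mean. The result is a contamination of the second model, although it was obtained from the first by raising costs. A robust estimate must be small there, and a monotone estimate must be large.

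Section 2 gives the model and the definitions. Section 3 defines a floor that can be placed under any estimate. Section 4 states the lower bound, its consequences for the breakdown point and the sensitivity, and its attainment. Sections 5 and 6 give numerical values and an example. All proofs are in the Appendix.

## 2 Models and notations

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,n$, of a pair $(\mathbf x,y)$, with empirical distribution $H_n$. The cost is $\exp(y)$. Under the model,
$$y=\mathbf x^T\boldsymbol\theta+\sigma e,$$
where $\mathbf x\in R^p$ has first component 1 and distribution $G$, and $e$ is independent of $\mathbf x$ with known cdf $F_0$. We write $\beta=(\boldsymbol\theta,\sigma)$, denote the joint distribution by $H_{\beta,G}$, and put $q=F_0^{-1}$. The target is the logarithm of the mean cost at a fixed point $\mathbf x_0$ with first component 1:
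$$\nu(\beta)=\mathbf x_0^T\boldsymbol\theta+K(\sigma),\qquad K(\sigma)=\ln E\exp(\sigma e).$$
Two assumptions are in force throughout.

**(A)** $F_0$ has a log-concave density $f_0$ that is positive on $R$, and $K(\sigma)<\infty$ for all $\sigma>0$.

**(D)** If $\mathbf a\ne0$ and $\mathbf x_0^T\mathbf a\ge0$, then $G(\mathbf x^T\mathbf a>0)>0$.

Assumption (A) holds for Gaussian errors, with $K(\sigma)=\sigma^2/2$, and for Log-Weibull errors, with $K(\sigma)=\ln\Gamma(1+\sigma)$. It implies that $\ln F_0$ is concave, so that $1/F_0$ is convex. It also implies that $K$ is smooth and convex, $K(0+)=0$ and $K(\sigma)/\sigma\to\infty$.

Assumption (D) says that $\mathbf x_0$ is interior to the convex hull of the carriers, within the hyperplane of points with first component 1. It allows discrete carriers. It holds when $p=1$, and when $\mathbf x_0=E_G\mathbf x$ and the carriers are not collinear. We call $\mathbf x_0=E_G\mathbf x$ the *central case*; it includes $p=1$.

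An estimator $T=(T_n)$ of $\nu$ may take infinite values. For samples from a distribution $H$, let
$$T^+(H)=\inf\{c:P_H(T_n>c)\to0\},\qquad T^-(H)=\sup\{c:P_H(T_n<c)\to0\}.$$
The lower bounds below also hold for functionals, with $T^\pm(H)=T(H)$.

Fix $\beta_0=(\boldsymbol\theta_0,\sigma_0)$ and let $H_0=H_{\beta_0,G}$. Let $\mathcal H_\varepsilon$ be the set of distributions $(1-\varepsilon)H_0+\varepsilon H^*$ with $H^*$ arbitrary. The *upward* and *downward maximum biases* are
$$b^+(T,\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}T^+(H)-\nu(\beta_0),\qquad b^-(T,\varepsilon)=\nu(\beta_0)-\inf_{H\in\mathcal H_\varepsilon}T^-(H).$$
The *breakdown point* is the supremum of the $\varepsilon$ for which both are less than $\infty$.

An estimator is *monotone* if each $T_n$ is nondecreasing in every $y_i$. To measure departures from monotonicity, write $H\succeq H'$ if there is a random triple $(\mathbf x,y,y')$ with $(\mathbf x,y)\sim H$, $(\mathbf x,y')\sim H'$ and $y\ge y'$. The *fall* of $T$ at scale $\sigma$ is
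$$r_T(\sigma)=\sup\big\{[\nu(\boldsymbol\theta,\sigma)-T^-(H)]_+ : H\succeq H_{(\boldsymbol\theta,\sigma),G'}\big\}.$$
The supremum is over $H$, $\boldsymbol\theta$ and the carrier distributions $G'$ with $G'\ge cG$ for some $c>0$. For a consistent estimator, $\exp r_T(\sigma)$ is the largest factor by which the estimated mean cost can drop, asymptotically, when costs that follow the model are raised. A monotone estimator that is consistent at these models has $r_T=0$.

A *tolerance* is a lower semicontinuous function $R:(0,\infty)\to[0,\infty]$. We study the requirement $r_T\le R$. For instance, $R=0$ on $(0,\sigma_1]$ and $R=\infty$ elsewhere forbids any fall at scales up to $\sigma_1$.

## 3 Definition of the estimators

**3.1 A one-sided discrepancy.** Let
$$D(\beta,H)=\sup_{C,z}\big[H(\mathbf x\in C,\ y\le\mathbf x^T\boldsymbol\theta+\sigma z)-H(\mathbf x\in C)F_0(z)\big],$$
where $z\in R$ and $C$ ranges over the rectangles of $R^p$, that is, products of left-open, right-closed intervals, bounded or not. The discrepancy is large when the responses are too small for $\beta$. Raising responses cannot increase it, and it vanishes if $H\succeq H_{\beta,G'}$ for some $G'$.

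**3.2 The floored estimator.** Let $R$ be a tolerance.

*Step 1.* Compute an initial estimate $T_n^{(0)}$ of $\nu$, for example $\nu$ evaluated at the ATML-estimate.

*Step 2.* Compute the *floor*
$$U_n=\sup\{\nu(\beta)-R(\sigma):D(\beta,H_n)\le n^{-1/3}\}-n^{-1/4}. \tag{1}$$

*Step 3.* Report the *floored estimate* $T_n^R=\max(T_n^{(0)},U_n)$.

The procedure uses neither $G$ nor $\varepsilon$. Optimizing a functional over a confidence set of Kolmogorov type is a familiar device; see Donoho (1988).

**Remark 1.** The function $D(\beta,H_n)$ is jointly Borel in $\beta$ and the data, so $U_n$ is universally measurable. For $p=1$, with order statistics $y_{(i)}$,
$$U_n=\sup_{\sigma:\,R(\sigma)<\infty}\Big[K(\sigma)-R(\sigma)+\min_{i>n^{2/3}}\{y_{(i)}-\sigma q(i/n-n^{-1/3})\}\Big]-n^{-1/4}.$$
We do not study the computation of $U_n$ for larger $p$.

## 4 Robustness properties

**4.1 A lower bound.** For $\lambda\in R$, $\boldsymbol\tau\in R^p$ and $s>0$, let
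$$\gamma(\lambda,s)=\sup_z\frac{F_0(\lambda+sz)}{F_0(z)}\in[1,\infty],\qquad J(\boldsymbol\tau,s)=E_G\,\gamma(\mathbf x^T\boldsymbol\tau,s).$$
Like the retained fraction $\alpha_n$ of Marazzi and Yohai, $1/\gamma$ is the infimum of a ratio of distribution functions. With $\sup\emptyset=-\infty$, define
$$\Lambda_\varepsilon(s)=\sup\{\mathbf x_0^T\boldsymbol\tau:J(\boldsymbol\tau,s)\le1/(1-\varepsilon)\},$$
$$A_\varepsilon(\sigma)=K(\sigma)-K(\sigma_0)+\sigma_0\Lambda_\varepsilon(\sigma/\sigma_0),\qquad B_R(\varepsilon)=\sup_{\sigma>0}\{A_\varepsilon(\sigma)-R(\sigma)\}.$$

**Theorem 1.** *For every estimator $T$, every $0\le\varepsilon<1$ and every $\sigma>0$,*
$$b^+(T,\varepsilon)\ge A_\varepsilon(\sigma)-r_T(\sigma). \tag{2}$$
*Hence $r_T\le R$ implies $b^+(T,\varepsilon)\ge B_R(\varepsilon)$. Moreover,*
$$\Lambda_\varepsilon(s)\ge\inf_{z<q(1-\varepsilon)}\Big\{q\Big(\frac{F_0(z)}{1-\varepsilon}\Big)-sz\Big\}, \tag{3}$$
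*with equality in the central case.*

In the central case the bound therefore does not depend on the design.

**4.2 Breakdown point.** For $0<\varepsilon<1$, let
$$t(\varepsilon)=\inf\Big\{\mathbf x_0^T\mathbf u:E_G\frac1{F_0(\mathbf x^T\mathbf u)}\le\frac1{1-\varepsilon}\Big\}.$$
By Lemma 3, $t$ is a decreasing bijection from $(0,1)$ onto $R$, and $t(\varepsilon)=q(1-\varepsilon)$ in the central case. Put
$$t_R=\limsup_{\sigma\to\infty}\frac{K(\sigma)-R(\sigma)}\sigma,\qquad\varepsilon_R=t^{-1}(t_R),$$
with $\varepsilon_R=0$ if $t_R=\infty$ and $\varepsilon_R=1$ if $t_R=-\infty$. In the central case, $\varepsilon_R=1-F_0(t_R)$.

**Theorem 2.**

*(i) $B_R(\varepsilon)<\infty$ for $\varepsilon<\varepsilon_R$, and $B_R(\varepsilon)=\infty$ for $\varepsilon>\varepsilon_R$. Thus an estimator with $r_T\le R$ has breakdown point at most $\varepsilon_R$.*

*(ii) Let $T$ be consistent at $H_{\beta,G}$ for every $\beta$. Suppose that $T$ is monotone or, more generally, that raising responses never lowers $T_n$ by more than a fixed constant. Then $b^+(T,\varepsilon)=\infty$ for every $\beta_0$ and every $\varepsilon>0$.*

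**Remark 2.** Breakdown is meant asymptotically, over the same neighborhoods as in Theorem 1 of Marazzi and Yohai. Boundedness for each fixed $n$ is a weaker property. For $p=1$, the minimum of the mean cost and $n$ times the median cost is monotone and consistent. For fixed $n$ it cannot be made arbitrarily large by a minority of outliers, but its asymptotic bias is infinite.

**4.3 Sharpness.** Inequality (2) is the only restriction that a bound on the fall imposes on the maximum biases.

**Theorem 3.** *Let $R$ be a tolerance with $\varepsilon_R>0$.*

*(i) The floor $U$ is monotone, and the falls of $U$ and $T^R$ are at most $R$.*

*(ii) For every $\beta_0$ and every $0\le\varepsilon<\varepsilon_R$,*
$$b^+(U,\varepsilon)=B_R(\varepsilon),$$
$$b^+(T^R,\varepsilon)=\max\{b^+(T^{(0)},\varepsilon),B_R(\varepsilon)\},\qquad b^-(T^R,\varepsilon)\le b^-(T^{(0)},\varepsilon).$$

*(iii) If $T^{(0)}_n-\nu(\beta_0)=o_p(n^{-1/4})$ under $H_0$, then $P_{H_0}(T_n^R=T_n^{(0)})\to1$.*

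By (iii), $T^R$ is fully efficient whenever $T^{(0)}$ is. We make no claim of attainment at the single level $\varepsilon=\varepsilon_R$.

**4.4 The least fall of a high breakdown point estimator.** Let $0<\varepsilon^*\le1/2$. Call $T$ *$\varepsilon^*$-stable* if, for every $\varepsilon<\varepsilon^*$, both biases are less than $\infty$ at every $\beta_0$, and $\limsup_{\sigma_0\to0}b^+(T,\varepsilon)\le0$ for each $\boldsymbol\theta_0$.

This property holds for $\nu(\hat{\boldsymbol\theta},\hat\sigma)$ whenever $(\hat{\boldsymbol\theta},\hat\sigma)$ is regression and scale equivariant with breakdown point at least $\varepsilon^*$. Indeed, $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|$ and $\hat\sigma$ are then asymptotically bounded over $\mathcal H_\varepsilon$ by a multiple of $\sigma_0$. By Theorem 1 of Marazzi and Yohai, this covers the TML and ATML functionals with $\varepsilon^*=1/2$ when the initial S-estimate has breakdown point $1/2$.

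**Theorem 4.** *Let $R^*(\sigma)=[K(\sigma)-\sigma t(\varepsilon^*)]_+$.*

*(i) Every $\varepsilon^*$-stable estimator has $r_T(\sigma)\ge R^*(\sigma)$ for all $\sigma$.*

*(ii) If $T^{(0)}$ is $\varepsilon^*$-stable, then so is $T^{R^*}$, and its fall equals $R^*(\sigma)$ for all $\sigma$.*

In the central case, $\exp R^*(\sigma)$ is the larger of 1 and the ratio of the mean cost to the $(1-\varepsilon^*)$-quantile of cost at $\mathbf x_0$. For $p=1$ and $\varepsilon^*=1/2$, the idea behind (i) is the one in Bassett (1991).

**Remark 3.** Without the floor, the fall can be infinite. Suppose that a halfspace $E=\{\mathbf v^T(\mathbf x-\mathbf x_0)\ge\eta\}$, with $\eta>0$, has $G(E)>1/2$. Raise the responses on $E$ by $m\{\mathbf v^T(\mathbf x-\mathbf x_0)-\eta\}$. The result is a contamination, of size $1-G(E)<1/2$, of a model with carriers $G(\cdot\mid E)$ and target $\nu(\beta)-m\eta$. Consider a regression equivariant fit with breakdown point $1/2$ at that design, such as the TML or ATML functional with continuous carriers. Its bias is bounded uniformly in $m$, so its estimated mean cost tends to zero as $m\to\infty$. Theorem 4 replaces this infinite fall by the least possible one.

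**4.5 Contamination sensitivity.** Theorem 2 depends on large values of the scale. There is also a price for forbidding a fall only near the true scale. Let $M=F_0/f_0$.

**Theorem 5.** *Suppose that $M$ is convex. If $r_T=0$ in a neighborhood of $\sigma_0$, then*
$$\liminf_{\varepsilon\to0}\ b^+(T,\varepsilon)/\varepsilon\ \ge\ \sigma_0M(K'(\sigma_0)). \tag{4}$$
*In the central case, if $R=0$ near $\sigma_0$ and $\varepsilon_R>0$, then $b^+(U,\varepsilon)/\varepsilon$ converges to the right side of (4).*

For Gaussian errors, $M(z)=\int_0^\infty e^{zv-v^2/2}dv$. For Log-Weibull errors, $M(z)=\sum_{k\ge0}e^{kz}/(k+1)!$. Both are convex. The two bounds, with their behavior as $\sigma_0\to\infty$, are
$$\frac{\sigma_0\Phi(\sigma_0)}{\phi(\sigma_0)}\sim\sqrt{2\pi}\,\sigma_0e^{\sigma_0^2/2}\qquad\text{and}\qquad\sigma_0\frac{e^w-1}{w}\sim e^{\sigma_0+1/2},$$
where $w=\exp\{\psi(1+\sigma_0)\}$ and $\psi$ is the digamma function.

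By comparison, substituting into $\nu$ equivariant estimates whose biases are $O(\varepsilon)$ gives a sensitivity $O(\sigma_0(1+|K'(\sigma_0)|))$. For large $\sigma_0$ this is $O(\sigma_0^2)$ in the first model and $O(\sigma_0\ln\sigma_0)$ in the second. Forbidding a fall turns polynomial growth into at least exponential growth.

## 5 Numerical values

Table 1 evaluates the formulas of Theorems 4 and 5 in the central case.

| Errors | Quantity | $\sigma=0.5$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Gaussian | $\exp R^*$, $\varepsilon^*=0.50$ | 1.13 | 1.65 | 7.39 | 90.0 |
| | $\exp R^*$, $\varepsilon^*=0.25$ | 1 | 1 | 1.92 | 11.9 |
| | sensitivity (4) | 0.98 | 3.48 | 36.2 | 676 |
| Log-Weibull | $\exp R^*$, $\varepsilon^*=0.50$ | 1.06 | 1.44 | 4.16 | 18.0 |
| | $\exp R^*$, $\varepsilon^*=0.25$ | 1 | 1 | 1.04 | 2.25 |
| | sensitivity (4) | 0.88 | 2.36 | 9.05 | 27.8 |

*Table 1. Least fall factor of an $\varepsilon^*$-stable estimator, and least upward sensitivity of an estimator with no fall near $\sigma$.*

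## 6 Example

Marazzi and Yohai fit a Log-Weibull model to hospital costs and obtain the scale estimate 0.139. At this scale $\Gamma(1+\sigma)=0.937$ is smaller than $(\ln2)^\sigma=0.950$, so the mean lies below the median. In the central case with $\varepsilon^*=1/2$, the function $R^*$ therefore vanishes near 0.139. By Theorems 3 and 4, the floor removes the fall at such scales without loss of breakdown point or asymptotic efficiency.

More dispersed costs behave differently. For exponential costs ($\sigma=1$), every $1/2$-stable estimate of the mean can be lowered by 30% by raising costs. For lognormal costs with $\sigma=2$, it can be lowered by 86%.

## Appendix

The map $y\mapsto(y-\mathbf x^T\boldsymbol\theta_0)/\sigma_0$ preserves $\succeq$, the neighborhoods and $D$. It turns $H_0$ into $G\times F_0$, and $\beta$ into
$$(\boldsymbol\tau,s)=((\boldsymbol\theta-\boldsymbol\theta_0)/\sigma_0,\ \sigma/\sigma_0).$$
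We use these coordinates in the lemmas. Note that
$$\nu(\beta)-\nu(\beta_0)=\sigma_0\mathbf x_0^T\boldsymbol\tau+K(s\sigma_0)-K(\sigma_0), \tag{5}$$
and that $H\in\mathcal H_\varepsilon$ if and only if $H\ge(1-\varepsilon)H_0$ as measures. Since $\gamma\ge1$, with equality only if $\lambda+sz\le z$ for all $z$,
$$J(\boldsymbol\tau,s)\le1\quad\Longrightarrow\quad s=1\ \text{ and }\ \mathbf x^T\boldsymbol\tau\le0\ \ G\text{-a.s.} \tag{6}$$

**Lemma 1.** *If $J(\boldsymbol\tau,s)\le1/(1-\varepsilon)$, there are $G'\ge(1-\varepsilon)G$ and $H\in\mathcal H_\varepsilon$ with $H\succeq H_{(\boldsymbol\tau,s),G'}$. In particular, $D((\boldsymbol\tau,s),H)=0$. If $\boldsymbol\tau=(\lambda,0,\dots,0)^T$, one can take $G'=G$.*

*Proof.* Write $J=J(\boldsymbol\tau,s)$ and $\gamma_{\mathbf x}=\gamma(\mathbf x^T\boldsymbol\tau,s)$. Let $G'(d\mathbf x)=\gamma_{\mathbf x}G(d\mathbf x)/J$, so that $G'\ge(1-\varepsilon)G$. Draw $\mathbf x\sim G'$ and an independent $V$ uniform on $(0,1)$. Put
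$$y'=\mathbf x^T\boldsymbol\tau+s\,q(V),\qquad y=\begin{cases}q(\gamma_{\mathbf x}V)&\text{if }\gamma_{\mathbf x}V<1,\\ y'&\text{otherwise.}\end{cases}$$
Then $(\mathbf x,y')\sim H_{(\boldsymbol\tau,s),G'}$. The definition of $\gamma$ gives $F_0(y')\le\gamma_{\mathbf x}V$, so $y\ge y'$.

Given $\mathbf x$, the event $\gamma_{\mathbf x}V<1$ has probability $1/\gamma_{\mathbf x}$, and on it $y$ has conditional cdf $F_0$. The law $H$ of $(\mathbf x,y)$ therefore satisfies $H\ge H_0/J\ge(1-\varepsilon)H_0$. Finally, $G'=G$ when $\gamma_{\mathbf x}$ is constant. ∎

**Lemma 2.** *Let $0\le\varepsilon<1$, $Q_m\in\mathcal H_\varepsilon$ and $D((\boldsymbol\tau_m,s_m),Q_m)\to0$.*

*(a) If $s_m$ is bounded and $\mathbf x_0^T\boldsymbol\tau_m$ is bounded below, then $\boldsymbol\tau_m$ is bounded. Every limit point $(\boldsymbol\tau,s)$ has $s>0$ and $J(\boldsymbol\tau,s)\le1/(1-\varepsilon)$.*

*(b) If $\varepsilon>0$ and $s_m\to\infty$, then $\limsup\mathbf x_0^T\boldsymbol\tau_m/s_m\le-t(\varepsilon)$.*

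*Proof.* Since $Q_m\ge(1-\varepsilon)H_0$, every rectangle $C$ and every $z$ satisfy
$$(1-\varepsilon)\int_CF_0(\mathbf x^T\boldsymbol\tau_m+s_mz)\,dG\le Q_m(\mathbf x\in C)F_0(z)+o(1).$$
Take disjoint rectangles $C_1,\dots,C_k$ and numbers $z_1,\dots,z_k$. Dividing by $F_0(z_j)$ and adding gives
$$\limsup_m\ \sum_{j=1}^k\int_{C_j}\frac{F_0(\mathbf x^T\boldsymbol\tau_m+s_mz_j)}{F_0(z_j)}\,dG\le\frac1{1-\varepsilon}. \tag{7}$$

(a) Suppose that, along a subsequence, $\|\boldsymbol\tau_m\|\to\infty$ and $\boldsymbol\tau_m/\|\boldsymbol\tau_m\|\to\mathbf a$. Then $\mathbf x_0^T\mathbf a\ge0$. Apply (7) to the single rectangle $R^p$. Fatou's lemma gives $(1-\varepsilon)G(\mathbf x^T\mathbf a>0)\le F_0(z)$ for all $z$. Letting $z\to-\infty$ contradicts (D).

Now let $(\boldsymbol\tau,s)$ be a limit point. If $s=0$, the same argument gives $(1-\varepsilon)E_GF_0(\mathbf x^T\boldsymbol\tau)\le F_0(z)$ for all $z$, which is impossible. So $s>0$.

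Put $h_z(\mathbf x)=F_0(\mathbf x^T\boldsymbol\tau+sz)/F_0(z)$. By (7), $\sum_j\int_{C_j}h_{z_j}dG\le1/(1-\varepsilon)$. Let $Z$ be a finite set of rationals. Partition a large cube into small cubes, and on each choose the $z\in Z$ that maximizes $h_z$ at its center. Refining the partition, using uniform continuity, and then enlarging the cube gives $E_G\max_{z\in Z}h_z\le1/(1-\varepsilon)$. Letting $Z$ increase to all the rationals proves (a).

(b) Put $\mathbf u_m=-\boldsymbol\tau_m/s_m$. It suffices to consider subsequences along which $\mathbf x_0^T\mathbf u_m$ is bounded above. The numerator in (7) is $F_0(s_m(z_j-\mathbf x^T\mathbf u_m))$.

If $\|\mathbf u_m\|\to\infty$ with limiting direction $\mathbf a$, then $\mathbf x_0^T\mathbf a\le0$. As in (a), $(1-\varepsilon)G(\mathbf x^T\mathbf a<0)\le F_0(z)$ for all $z$, which contradicts (D) applied to $-\mathbf a$. So we may assume that $\mathbf u_m\to\mathbf u$.

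If $C_j$ is bounded and $z_j>\sup_{C_j}\mathbf x^T\mathbf u$, the numerator tends to 1 on $C_j$. Hence $\sum_jG(C_j)/F_0(z_j)\le1/(1-\varepsilon)$. Refining and enlarging as before gives $E_G[1/F_0(\mathbf x^T\mathbf u)]\le1/(1-\varepsilon)$. Therefore $\mathbf x_0^T\mathbf u\ge t(\varepsilon)$. ∎

**Lemma 3.** *Let $0<\varepsilon<1$.*

*(a) $\Lambda_\varepsilon$ is bounded above on bounded sets, and $\Lambda_\varepsilon(s)\ge-(s-1)t(\varepsilon)$ for $s>1$. Also, $\Lambda_\varepsilon(s)/s\to-t(\varepsilon)$ as $s\to\infty$.*

*(b) The function $t$ is a continuous decreasing bijection from $(0,1)$ onto $R$. It satisfies $t(\varepsilon)\le q(1-\varepsilon)$, with equality in the central case.*

*Proof.* (a) The first claim follows from Lemmas 1 and 2(a). For $s>1$ and $c\in R$,
$$\gamma(-(s-1)c,s)=\sup_z\frac{F_0(z+(s-1)(z-c))}{F_0(z)}\le\frac1{F_0(c)}, \tag{8}$$
because the ratio is at most 1 for $z\le c$ and at most $1/F_0(c)$ for $z\ge c$. Thus $J(-(s-1)\mathbf u,s)\le E_G[1/F_0(\mathbf x^T\mathbf u)]$, which gives the second claim. The limit follows from the second claim and Lemmas 1 and 2(b).

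(b) Taking $\mathbf u=(q(1-\varepsilon),0,\dots,0)^T$ gives $t(\varepsilon)\le q(1-\varepsilon)$. In the central case, Jensen's inequality for $1/F_0$ gives the reverse inequality. Part (a) shows that $t(\varepsilon)>-\infty$.

The constraint defining $t$ is convex in $\mathbf u$. Hence $t$ is a finite, convex, nonincreasing function of $1/(1-\varepsilon)\in(1,\infty)$. It tends to $-\infty$, so it is continuous and strictly decreasing.

Suppose that $t$ were bounded above. By (a), there would be $\boldsymbol\tau_m$ with $\mathbf x_0^T\boldsymbol\tau_m$ bounded below and $J(\boldsymbol\tau_m,2)\to1$. Lemmas 1 and 2(a), applied for every $\varepsilon>0$, would give a limit point with $J(\boldsymbol\tau,2)\le1$. This contradicts (6). ∎

**Proof of Theorem 1.** Let $s=\sigma/\sigma_0$, let $J(\boldsymbol\tau,s)\le1/(1-\varepsilon)$, and take $H$ from Lemma 1. Then
$$\nu(\beta_0)+b^+(T,\varepsilon)\ge T^+(H)\ge T^-(H)\ge\nu(\beta)-r_T(\sigma).$$
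Using (5) and taking the supremum over $\boldsymbol\tau$ gives (2).

Next, $\gamma(\lambda,s)\le1/(1-\varepsilon)$ holds exactly when $\lambda+sz\le q(F_0(z)/(1-\varepsilon))$ for all $z<q(1-\varepsilon)$. Taking $\boldsymbol\tau=(\lambda,0,\dots,0)^T$ gives (3).

In the central case, write $\gamma(\lambda,s)=\sup_yF_0(y)/F_0((y-\lambda)/s)$. Jensen's inequality for each $y$ gives $J(\boldsymbol\tau,s)\ge\gamma(\mathbf x_0^T\boldsymbol\tau,s)$. Hence (3) is an equality. ∎

**Proof of Theorem 2.** (i) Let $0<\varepsilon<1$. By Lemma 3(a), $A_\varepsilon-R$ is bounded above on bounded sets, and
$$\limsup_{\sigma\to\infty}\{A_\varepsilon(\sigma)-R(\sigma)\}/\sigma=t_R-t(\varepsilon). \tag{9}$$
The right side is negative for $\varepsilon<\varepsilon_R$ and positive for $\varepsilon>\varepsilon_R$. The case $\varepsilon=0$ follows because $B_R$ is nondecreasing. The breakdown bound follows from Theorem 1.

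(ii) Let $R_0$ be the constant, and let $\sigma>\sigma_0$. By (8), Lemma 1 applies to $\boldsymbol\tau=(-(s-1)q(1-\varepsilon),0,\dots,0)^T$ with $G'=G$. Apply its coupling to each observation. The value of $T_n$ on the sample from $H$ is at least its value on the sample from $H_{\beta,G}$ minus $R_0$. By consistency,
$$b^+(T,\varepsilon)\ge K(\sigma)-K(\sigma_0)-(\sigma-\sigma_0)q(1-\varepsilon)-R_0.$$
The right side tends to infinity with $\sigma$. ∎

**Proof of Theorem 3.** The sets in the definition of $D$ are intersections of at most $2p+1$ halfspaces, so they form a Vapnik–Chervonenkis class. On such a class the uniform deviation of $H_n$ from $H$ is $O_p(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6). Hence, for every $H$,
$$\sup_\beta|D(\beta,H_n)-D(\beta,H)|=O_p(n^{-1/2}). \tag{10}$$

(i) Raising responses can only enlarge the set of $\beta$ in (1), so $U$ is monotone. If $H\succeq H_{\beta,G'}$, then $D(\beta,H)=0$. By (10), with probability tending to one,
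$$T_n^R\ge U_n\ge\nu(\beta)-R(\sigma)-n^{-1/4}.$$

(ii) Fix $H\in\mathcal H_\varepsilon$, and put
$$v(\beta)=\nu(\beta)-\nu(\beta_0)-R(\sigma),\qquad W(\delta)=\sup\{v(\beta):D(\beta,H)\le\delta\}.$$
By (10), with probability tending to one,
$$U_n\le\nu(\beta_0)+W(2n^{-1/3})-n^{-1/4}. \tag{11}$$
We show that $W(0+)\le B_R(\varepsilon)$. Let $D(\beta_m,H)\to0$ with $v(\beta_m)$ bounded below, and choose $\varepsilon'\in(\varepsilon,\varepsilon_R)$. If $s_m\to\infty$ along a subsequence, then (5) and Lemma 2(b) give
$$\limsup v(\beta_m)/\sigma_m\le t_R-t(\varepsilon')<0$$
along it, a contradiction. So $s_m$ is bounded. Since $R\ge0$, (5) then shows that $\mathbf x_0^T\boldsymbol\tau_m$ is bounded below.

By Lemma 2(a), the sequence $(\boldsymbol\tau_m,s_m)$ is bounded, and its limit points satisfy $s>0$ and $J\le1/(1-\varepsilon)$. Since $v$ is upper semicontinuous, $\limsup v(\beta_m)\le B_R(\varepsilon)$, as required.

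Now (11) gives $b^+(U,\varepsilon)\le B_R(\varepsilon)$. Part (i) and Theorem 1 give the reverse inequality. The statements on $T^R$ follow from $(T^R)^+=\max\{(T^{(0)})^+,U^+\}$ and $T^R_n\ge T^{(0)}_n$.

(iii) Take $H=H_0$. By (11), it suffices to show that $W(\delta)\le c\delta$ for some $c$ and all small $\delta$. Suppose not. Then there are $\delta_m\to0$ and $\beta_m$ with
$$D(\beta_m,H_0)\le\delta_m,\qquad v(\beta_m)/\delta_m\to\infty.$$
In particular, $\nu(\beta_m)>\nu(\beta_0)$ eventually. By the argument in (ii), the sequence is bounded and its limit points have $J\le1$. By (6) and (5), they satisfy $s=1$, $\mathbf x^T\boldsymbol\tau\le0$ a.s. and $\mathbf x_0^T\boldsymbol\tau\ge0$. Then (D) forces $\boldsymbol\tau=0$.

Thus $\Delta_m=(\boldsymbol\tau_m,s_m-1)\to0$. Since $\nu$ is locally Lipschitz, $\|\Delta_m\|/\delta_m\to\infty$. Along a subsequence, $\Delta_m/\|\Delta_m\|$ tends to a unit vector $(\mathbf a,a')$ with
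$$\mathbf x_0^T\mathbf a+K'(\sigma_0)a'\ge0.$$
For every bounded rectangle $C$ and every $z$,
$$\int_C\{F_0(z+\mathbf x^T\boldsymbol\tau_m+(s_m-1)z)-F_0(z)\}\,dG\le\delta_m.$$
Dividing by $\|\Delta_m\|$ and passing to the limit gives $f_0(z)\int_C(\mathbf x^T\mathbf a+a'z)\,dG\le0$. As $z$ and $C$ are arbitrary, $a'=0$ and $\mathbf x^T\mathbf a\le0$ a.s. But then $\mathbf a\ne0$ and $\mathbf x_0^T\mathbf a\ge0$, which contradicts (D). ∎

**Proof of Theorem 4.** (i) For $\varepsilon<\varepsilon^*$ and $\sigma_0<\sigma$, Theorem 1 and Lemma 3(a) give
$$b^+(T,\varepsilon)\ge K(\sigma)-K(\sigma_0)-(\sigma-\sigma_0)t(\varepsilon)-r_T(\sigma).$$
Let $\sigma_0\to0$ and then $\varepsilon\uparrow\varepsilon^*$. Together with $r_T\ge0$, this gives the claim.

(ii) We have $K(\sigma)-R^*(\sigma)=\min\{K(\sigma),\sigma t(\varepsilon^*)\}$, so $\varepsilon_{R^*}=\varepsilon^*$. For $0<\varepsilon<\varepsilon^*$,
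$$B_{R^*}(\varepsilon)\le\sigma_0\sup_{s>0}\{s\,t(\varepsilon^*)+\Lambda_\varepsilon(s)\}-K(\sigma_0).$$
The supremum does not depend on $\sigma_0$. It is finite by Lemma 3, because $t(\varepsilon^*)<t(\varepsilon)$. So the right side is finite and tends to zero with $\sigma_0$. By Theorem 3, $T^{R^*}$ is $\varepsilon^*$-stable and its fall is at most $R^*$. Part (i) gives equality. ∎

**Proof of Theorem 5.** Let $z_0=K'(\sigma_0)$, and let $\ell(z)=a+cz$ be a supporting line of $M$ at $z_0$. Put $\lambda=\varepsilon a$ and $s=1+\varepsilon c$. By concavity of $\ln F_0$,
$$\ln F_0(z+\varepsilon\ell(z))-\ln F_0(z)\le\varepsilon\ell(z)/M(z)\le\varepsilon.$$
Hence $\gamma(\lambda,s)\le e^\varepsilon\le1/(1-\varepsilon)$. By convexity of $K$,
$$A_\varepsilon(s\sigma_0)\ge\sigma_0\varepsilon(a+cz_0)=\varepsilon\sigma_0M(z_0).$$
For small $\varepsilon$ we have $r_T(s\sigma_0)=0$, and (2) gives (4).

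For the second statement, (4) applies to $U$, and $b^+(U,\varepsilon)=B_R(\varepsilon)$ for small $\varepsilon$ by Theorem 3. It remains to bound $B_R$ from above. Let $\varepsilon_m\downarrow0$ with $\varepsilon_1<\varepsilon_R$. Since (3) is an equality, we can choose $(\lambda_m,s_m)$ such that
$$\lambda_m+s_mz\le q\big(F_0(z)/(1-\varepsilon_m)\big)\quad\text{for all }z<q(1-\varepsilon_m), \tag{12}$$
$$\sigma_0\lambda_m+K(s_m\sigma_0)-K(\sigma_0)-R(s_m\sigma_0)\ge B_R(\varepsilon_m)-\varepsilon_m^2\ge-1.$$
Since $A_{\varepsilon_m}\le A_{\varepsilon_1}$, (9) shows that $s_m$ is bounded. Then $\lambda_m$ is bounded below, and by (12) it is bounded above. Every limit point satisfies $\lambda+sz\le z$ for all $z$, so $s_m\to1$.

By the mean value theorem, $K(s_m\sigma_0)-K(\sigma_0)=\sigma_0(s_m-1)z_m$ with $z_m\to z_0$. Using (12) at $z_m$,
$$B_R(\varepsilon_m)-\varepsilon_m^2\le\sigma_0\Big\{q\Big(\frac{F_0(z_m)}{1-\varepsilon_m}\Big)-z_m\Big\}=\varepsilon_m\sigma_0\{M(z_0)+o(1)\}.\qquad∎$$

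## References

- Adjieteh M., Brazauskas V., 2026. Quantile and log-quantile least squares for robust-efficient fitting and validation of log-location-scale loss models. arXiv:2608.25234.
- Agostinelli C., Locatelli I., Marazzi A., Yohai V.J., 2017. Robust estimators of accelerated failure time regression with generalized log-gamma errors. *Computational Statistics and Data Analysis*, 107, 92-106.
- Bassett G.W., 1991. Equivariant, monotonic, 50% breakdown estimators. *The American Statistician*, 45, 135-137.
- Cont R., Deguest R., Scandolo G., 2010. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10, 593-606.
- Donoho D.L., 1988. One-sided inference about functionals of a density. *The Annals of Statistics*, 16, 1390-1420.
- Gervini D., Yohai V.J., 2002. A class of robust and fully efficient regression estimators. *The Annals of Statistics*, 30, 583-616.
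- He X., Simpson D.G., 1993. Lower bounds for contamination bias: globally minimax versus locally linear estimation. *The Annals of Statistics*, 21, 314-337.
- Huber P.J., 1964. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35, 73-101.
- Marazzi A., Ruffieux C., 1999. The truncated mean of an asymmetric distribution. *Computational Statistics and Data Analysis*, 32, 79-100.
- Marazzi A., Yohai V.J., 2004. Adaptively truncated maximum likelihood regression with asymmetric errors. *Journal of Statistical Planning and Inference*, 122, 271-291.
- Maronna R.A., Yohai V.J., 2015. High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Computational Statistics and Data Analysis*, 83, 262-274.
- Myers R.A., Pepin P., 1990. The robustness of lognormal-based estimators of abundance. *Biometrics*, 46, 1185-1192.
- van der Vaart A.W., Wellner J.A., 1996. *Weak convergence and empirical processes.* Springer, New York.
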